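# Active Constraints Consensus Takes Linear Time on Regular Random Convex Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We bound the completion time of the active constraints consensus algorithm on $n$ nodes, each holding $m$ independent and identically distributed constraints. We consider *regular* programs: the uncertainty has a positive density on a smooth compact set, the robust solution has $r$ nondegenerate worst cases, and a curvature and a transversality condition hold. For such a program and any $m\ge r$, the expected number of rounds is $O(n)$ on every strongly connected digraph. It is of the order of the diameter on chains, rings and complete graphs, and also on planar grids when $r\le2$, as in maximum-margin classification. The constants depend on the program but not on $m$. Some condition on the graph is necessary: one regular program needs order $\ln n$ rounds on digraphs of diameter four.**

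## I. Introduction

A random convex program replaces an uncertain constraint by a finite sample of its realizations [4]. When the sample is spread over a network, the program can be solved by the *active constraints consensus* (ACC) algorithm of Carlone, Srivastava, Bullo and Calafiore [1], [2]. At each round, a node optimizes over its own constraints and those just received, forwards the tight ones, and forgets the other received constraints.

The experiments in [1] solve a classification problem on chains, geometric graphs and complete graphs. The number of rounds follows the diameter $D$ and hardly depends on the number $N$ of constraints. We ask which properties of the program and of the network account for this behavior.

ACC descends from the constraints consensus algorithm of Notarstefano and Bullo [3], who conjectured a completion time linear in $n$. The evidence for linear behavior in [1]–[3] is numerical. The upper bounds known to us count candidate sets and give $O(DN^d)$. Fast distributed methods have been derived from Clarkson's algorithm [5], see [6]–[8], but they use resampling or a coordinator, and their analyses do not apply to ACC.

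In this paper we analyze ACC without modifying it. For regular programs (Definition 3) with $m\ge r$ constraints per node, we prove that the expected time is $O(n)$ on every strongly connected digraph. It is $\Theta(D)$ on undirected graphs whose balls are large enough, a condition that covers the three topologies of [1] in the case of classification. We also construct digraphs on which a regular program needs $\Omega(D\ln(n/D))$ rounds. Regularity excludes unbounded uncertainty, so the Gaussian features of [1] must be truncated. It also excludes the random linear programs tested in [3].

The main difficulty is forgetting. Curvature makes a step of length $\eta$ raise the objective by order $\eta^2$, as in Topkis's analysis of constraint dropping [10]. But many short steps could move a solution far at almost no gain, and so let it evade each constraint it visits. We show that a random sample is unlikely to permit this drift, even if an adversary chooses the steps. The union bound over sequences of small improvements follows an idea from the smoothed analysis of local search [12]. We also use the reduction ansatz of semi-infinite programming [9] and the parabolic scaling familiar from random polytopes [11].

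Section II gives the definitions. Section III studies the sequences of constraint sets that ACC produces, and Section IV bounds the completion time. Section V gives examples and Section VI concludes. The lower bound is proved in the Appendix.

## II. Preliminaries

Let $X\subset\mathbb R^d$ be compact and convex, and let $\Delta\subset\mathbb R^\ell$ be compact, with a probability $\mathbb P$. Let $f(x,\delta)$ be $C^2$ and convex in $x$. For finite $S\subset\Delta$, consider

$$P[S]:\quad \min_{x\in X}\ a^\top x\qquad\text{subject to:}\quad f(x,\delta)\le0,\ \ \delta\in S. \tag{1}$$

We denote the solution, the optimal value and the set of tight constraints by $x^*(S)$, $J^*(S)$ and $\mathtt{ac}(S)$. As in [1], we assume that, almost surely, every nonempty subset of the sample gives a unique solution. We use two standard facts about feasible programs [1], [4].

- (F1) Some subset of $\mathtt{ac}(S)$ with at most $d$ elements, called an *essential set*, has value $J^*(S)$.
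- (F2) If $S'\supseteq\mathtt{ac}(S)$, then $J^*(S')\ge J^*(S)$, with equality only if $x^*(S')=x^*(S)$.

*Definition 1 (Chain):* A chain is a finite sequence of constraint sets with $S_{t+1}\supseteq\mathtt{ac}(S_t)$. □

*Definition 2 (Depth and gap):* Let $\bar x$ solve the robust program, in which all $\delta\in\Delta$ are imposed. The depth of a constraint is $h(\delta)=-f(\bar x,\delta)\ge0$. The gap of a set is $\gamma(S)=a^\top\bar x-J^*(S)\ge0$. □

*Definition 3 (Regular program):* The program is regular if the following hold.

- (R1) $\Delta$ is the closure of an open set with $C^2$ boundary. On $\Delta$, the density of $\mathbb P$ is bounded above and away from zero.
- (R2) $h$ vanishes at exactly $r\ge1$ points $\bar\delta_1,\dots,\bar\delta_r$, all on $\partial\Delta$. At each of them, $\nabla h\ne0$ and $h|_{\partial\Delta}$ has a positive definite Hessian.
- (R3) Near $\bar x$, the set $X$ is given by $e\ge0$ convex $C^2$ inequalities $g_l\le0$ that are tight at $\bar x$. The vectors $q_i=\nabla_xf(\bar x,\bar\delta_i)$ and $q_{r+l}=\nabla g_l(\bar x)$ are linearly independent, and $a+\sum_i\mu_iq_i=0$ with all $\mu_i>0$.
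- (R4) *Curvature.* The matrix $H=\sum_{i\le r}\mu_i\nabla_x^2f(\bar x,\bar\delta_i)+\sum_l\mu_{r+l}\nabla^2g_l(\bar x)$ is positive definite on $\mathcal L=\{q_1,\dots,q_{r+e}\}^\perp$.
- (R5) *Transversality.* For nonzero $\nu\in\mathcal L$, the $\delta$-gradients of $f$ and $\nu^\top\nabla_xf$ are linearly independent at each $(\bar x,\bar\delta_i)$. □

From now on the program is regular. Constants $c>0$ and those implied by $O(\cdot)$ depend only on the program, unless stated otherwise. A constraint close to $\bar\delta_i$ has *type* $i$. We give $g_l$ type $r+l$ and depth zero.

Put $\alpha=(\ell+1)/2$. By (R1) and (R2), for $i\le r$ and small $s$,

$$\|\delta-\bar\delta_i\|=O\big(\sqrt{h(\delta)}\big)\ \text{ for }\delta\text{ of type }i,\qquad \mathbb P\{\text{type }i,\ h\le s\}=\Theta(s^\alpha). \tag{2}$$

Let $x$ be near $\bar x$, let $\nu$ be near the unit sphere of $\mathcal L$, and let $I,I'$ be intervals. Then

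$$\begin{aligned}\mathbb P\{h\le s,\ f(x,\delta)\in I\}&=O(s^{\alpha-1}|I|),\\ \mathbb P\{h\le s,\ f(x,\delta)\in I,\ \nu^\top\nabla_xf(x,\delta)\in I'\}&=O(s^{\alpha-3/2}|I||I'|).\end{aligned} \tag{3}$$

Indeed, by (R2) and (R5), the restricted functions can be completed to local coordinates in $\delta$. By (2), each remaining coordinate ranges over a length $O(\sqrt s)$.

## III. Properties of Chains

Let $q_i^*$ be the basis of $\mathcal L^\perp$ dual to the $q_i$. At a *level* $s>0$ we use the coordinates $y=(u,z)\in\mathcal L\times\mathbb R^{r+e}$ defined by

$$x=\bar x+\sqrt s\,u+s\sum_iz_iq_i^*,$$

and we write $y(S)$ for the coordinates of $x^*(S)$.

*Proposition 1 (Localization):* There are $s_0>0$ and $\Lambda\ge2$ such that the following hold for $s\le s_0$.

i) If $S$ contains a constraint of depth at most $s$ of each type $1,\dots,r$, then $\gamma(S)\le\Lambda s$.

ii) If $\gamma(S)\le s$, then $\|y(S)\|\le\Lambda$ and all $r+e$ types are active at $x^*(S)$. Moreover, every $\delta$ with $f(x^*(S),\delta)\ge0$ has depth at most $\Lambda s$.

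*Proof.* In case i) we may keep only the $r$ given constraints. Put $x=x^*(S)$ and $\xi=x-\bar x$. We first show that $\xi\to0$ uniformly as $s\to0$.

The only solution of $P[\{\bar\delta_1,\dots,\bar\delta_r\}]$ is $\bar x$, because the direction to a second solution would lie in $\mathcal L\cap\ker H$. In case i), every limit point of $x$ is feasible for this program and costs at most $a^\top\bar x$, so it equals $\bar x$.

In case ii), take a sequence along which $x$ converges and the essential sets converge to a set $S'$. For small $t>0$, the point $\bar x-t\sum_i q_i^*$ lies in $X$ and satisfies all constraints strictly. Hence a feasible point of $P[S']$ cheaper than $\bar x$ could be made strictly feasible, contradicting $\gamma\to0$. So $\bar x$ solves $P[S']$, and (R3) forces $S'$ to contain every $\bar\delta_i$. We conclude as before.

All active gradients at $x$ are now close to the $q_i$. Thus Lagrange multipliers $\lambda_j$ exist, and their sum over type $i$ is $\mu_i+o(1)$. In particular, every type is active. In both cases

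$$\sum_j\lambda_jh_j=O(s).$$

This is immediate in case i), and in case ii) convexity gives $\sum_j\lambda_jh_j\le\gamma(S)$.

Each type therefore has an active constraint of depth $O(s)$. Expanding it at $\bar x$ and using (2) gives $q_i^\top\xi=O(s+\|\xi\|^2)$. Projecting the stationarity equation onto $\mathcal L$ shows that the projection of $H\xi$ is

$$O\Big(\sum_j\lambda_j\sqrt{h_j}\Big)+o(\|\xi\|)=O(\sqrt s)+o(\|\xi\|).$$

By (R4), $\|\xi\|=O(\sqrt s)$ and $q_i^\top\xi=O(s)$. This bounds both $y(S)$ and $\gamma(S)=\sum_i\mu_iq_i^\top\xi$. Finally, $f(x,\delta)\ge0$ implies $h(\delta)=O\big(s+\sqrt{s\,h(\delta)}\big)$, so $h(\delta)=O(s)$. □

We decrease $s_0$ below whenever necessary. Call a constraint *relevant* at level $s$ if its depth is at most $\Lambda s$. Let $F_j(y)$ denote a constraint function, random or deterministic, divided by $s$. The objective $a^\top(x-\bar x)/s$ equals $b^\top y$, where $b=(0,-\mu)$. On $\|y\|\le\Lambda+1$, a relevant constraint of type $i$ satisfies

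$$\nabla_uF_j=O(1),\qquad \nabla_zF_j=\mathbf e_i+O(\sqrt s),\qquad \nabla^2F_j=O(1). \tag{4}$$

Suppose that some relevant constraints are tight at $y$, that $\lambda_j\ge0$, and that the *residual* $\varrho=b+\sum_j\lambda_j\nabla F_j(y)$ is small. By (4), the coefficients of type $i$ sum to $\mu_i+O(\sqrt s+\|\varrho\|)$. Thus they are bounded and every type occurs. For another point $y'=y+(\eta_u,\eta_z)$ of the same ball, Taylor's formula and (R4) give

$$b^\top\eta+\sum_j\lambda_jF_j(y')\ \ge\ \varrho^\top\eta+c\|\eta_u\|^2-O(s)\|\eta_z\|^2. \tag{5}$$

*Proposition 2 (Steps and passes):* There are $c_0,c_1>0$ such that the following hold for $s\le s_0$. Call a random constraint *good* if its depth is at most $c_0s$. Call a chain a *pass* if its sets together contain a good constraint of each type $1,\dots,r$.

i) In a chain with initial gap at most $s$, each step $\eta=y(S_{t+1})-y(S_t)$ satisfies $b^\top\eta\ge c\|\eta\|^2$.

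ii) A pass with initial gap in $(s/2,s]$ contains a set $S_t$ with $\|y(S_t)-y(S_0)\|\ge c_1$.

*Proof.* Put $\pi=b^\top\eta\in[0,1]$. Each type has a constraint that is tight before the step and satisfied after it. By (4), every entry of $\eta_z$ is therefore at most $O(\|\eta_u\|+\sqrt s\|\eta_z\|)$. Since $\mu^\top\eta_z=-\pi$, we get $\|\eta_z\|=O(\|\eta_u\|+\pi)$. Now (5) with $\varrho=0$ gives $\pi\ge c\|\eta_u\|^2$, and i) follows.

For ii), let $x=x^*(S_0)$. The point $\bar x$ minimizes the Lagrangian, so $\sum_{i\le r}\mu_if(x,\bar\delta_i)\ge\gamma(S_0)$. Hence $f(x,\bar\delta_i)\ge cs$ for some $i$. For a good $\delta$ of that type, (2) gives

$$|f(x,\delta)-f(x,\bar\delta_i)|=O(\sqrt{c_0}\,s).$$

For small $c_0$, its rescaled function is thus at least $c/2$ at $y(S_0)$. It is nonpositive at $y(S_t)$ when $\delta\in S_t$, and it is Lipschitz by (4). □

By the Cauchy–Schwarz inequality, such a pass with $k$ steps lowers the gap by at least $cs/k$. The next bound does not depend on $k$. Set

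$$\varepsilon_k=\tfrac12(4d+4)^{-k},\qquad\beta=1-\varepsilon_{d-1}<1.$$

*Proposition 3 (Cost of drift):* Draw $N$ independent constraints, let $s\le s_0$, and suppose that $K=Ns^\alpha$ is at least a suitable constant $K_0$. With probability $1-O(K^{-2d-2})$, every pass made of subsets of the sample, with initial gap in $(s/2,s]$, lowers the gap by at least $csK^{-\beta}$.

*Proof.* Put $w_k=K^{\varepsilon_k-1}$, $R_k=K^{2\varepsilon_k-1}$ and $w=w_{d-1}=K^{-\beta}$. Let $B$ be a set of $k$ relevant sample constraints, where $1\le k\le d-1-e$. A point $y$ with $\|y\|\le\Lambda$ is *critical* for $B$ if:

- the constraints of $B$ and all the $g_l$ are tight at $y$;
- they have nonnegative coefficients, each at least $w_{k-1}$ on $B$, whose residual has norm at most $c_2w_k$.

Here $c_2$ is a large constant. We call $B$ a *core* if it has a critical point.

*Step 1: cheap steps start at critical points.* Call a nonzero step $\eta$ *free* if $\|\eta\|<w$ and $b^\top\eta<w\|\eta\|$. By Proposition 2, every other step satisfies

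$$b^\top\eta\ge cw\|\eta\|. \tag{6}$$

Consider a free step from $y$, with unit direction $\omega$. For each constraint active at $y$, convexity gives $\sigma_j=-\omega^\top\nabla F_j(y)\ge0$. Minimize $\sum_j\lambda_j\sigma_j$ over $\lambda\ge0$, subject to the $d-1$ equations stating that the residual is parallel to $\omega$. The Lagrange multipliers at $y$ are feasible and have value $b^\top\omega<w$. A basic optimal solution thus has at most $d-1$ positive entries and a residual of norm at most $w$. All the $g_l$ are among these entries, since every type occurs.

While $k$ random constraints remain and one has coefficient below $w_{k-1}$, delete it. By (4), the residual is $O(w_k)$ whenever $k$ remain. Every type must still occur, so the process stops at some $k\ge1$. The remaining set is a core for which $y$ is critical. Assign the step to this core.

*Step 2: the critical points of one core are close together.* Let $y$ and $y'=y+\eta$ be critical for a core of size $k$. A constraint of each type is tight at both points, so $\|\eta_z\|=O(\|\eta_u\|)$ by (4). Apply (5) from $y$ to $y'$ and from $y'$ to $y$, and add. This gives $c\|\eta\|^2\le O(w_k)\|\eta\|$, so $\|\eta\|=O(w_k)$.

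*Step 3: cores do not accumulate.* Let $p=\lceil(6d+4)/\varepsilon_{d-1}\rceil$ and $M=2^{pd}$. We claim that, with the stated probability, no ball of radius $R_k$ contains critical points of more than $M$ cores of size $k$.

It suffices to consider balls of radius $3R_k$ about the $O(K^d)$ points $y_0$ of a net. If such a ball involves more than $M$ cores, we can choose $p$ of them in turn, each containing a constraint absent from the earlier ones. List their at most $pd$ constraints in order of first appearance, and *mark* the last new constraint of each core.

Each listed constraint is relevant and satisfies $|F_j(y_0)|=O(R_k)$. By (3), this has probability $O(s^\alpha R_k)$.

For a marked constraint $j$, consider $b$ together with the gradients at $y_0$ of the $g_l$ and of the other members of its core. These are $k+e\le d-1$ vectors, all determined before $j$ is exposed. Choose a unit vector $(\nu,\zeta)$ orthogonal to them. The residual of the core, evaluated at $y_0$, is $O(R_k)$, and $\lambda_j\ge w_{k-1}$. Hence

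$$|(\nu,\zeta)^\top\nabla F_j(y_0)|=O(\tau),\qquad\tau=R_k/w_{k-1}. \tag{7}$$

Every type occurs among these gradients, including that of $j$. So (4) gives $\|\zeta\|=O(\|\nu\|+\sqrt s+\tau)$, which forces $\|\nu\|\ge c$. In the original coordinates, (7) confines

$$\Big(\nu+\sqrt s\sum_i\zeta_iq_i^*\Big)^{\!\top}\nabla_xf$$

to an interval of length $O(\tau\sqrt s)$. By (3), a marked constraint meets both of its conditions with conditional probability $O(s^\alpha R_k\tau)$.

There are $O(1)$ patterns of overlap among the cores, and at most $N$ choices of index for each constraint. The total probability is therefore

$$O\big(K^d(KR_k)^{pd}\tau^p\big)=O\big(K^{d+p((2d+2)\varepsilon_k-\varepsilon_{k-1})}\big)=O\big(K^{d-p\varepsilon_{k-1}/2}\big)=O(K^{-2d-2}).$$

*Step 4: conclusion.* Take the polygon through the points $y(S_t)$, up to one at distance at least $c_1$ from the start. Traverse it, and on meeting a free step, jump along a chord to the end of the last free step assigned to the same core. The new polygon has length $Z\ge c_1$ and uses each core at most once.

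By Step 3, it has at most $M(Z/R_k+1)$ chords from cores of size $k$. By Step 2, each has length $O(w_k)$. Since $w_k/R_k=K^{-\varepsilon_k}$, the chords have total length at most $Z/2$ when $K_0$ is large. The remaining segments are original steps that satisfy (6). Together they raise $b^\top y$ by at least $cwc_1/2$. □

## IV. Completion Time of Active Constraints Consensus

### A. Problem Statement

Let $G$ be a strongly connected digraph with $n\ge2$ nodes and diameter $D$.

*Assumption 1:* The program is regular. Node $i$ holds a set $C_i$ of $m\ge r$ constraints, and the $N=nm$ constraints of $C=\bigcup_iC_i$ are independent with law $\mathbb P$. □

Since $r\le d$, any $m\ge d$ is allowed. The ACC algorithm [1] sets $A_i(0)=\mathtt{ac}(C_i)$ and

$$A_i(t+1)=\mathtt{ac}\Big(C_i\cup A_i(t)\cup\bigcup_{j\in\mathcal N_{\rm in}(i)}A_j(t)\Big).$$

The *completion time* $T$ is the first $t$ with $A_i(t)=\mathtt{ac}(C)$ for all $i$. Along any walk that takes one step per round, the local problems form a chain.

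### B. Upper Bounds

*Theorem 4:* Under Assumption 1 the following hold, uniformly in $m$.

i) Let $r\ge2$ and let $G$ be undirected. Suppose that, for some $\chi>0$, every ball of integer radius $\rho\in[1,D]$ contains at least

$$\chi\,n\,(\rho/D)^{r/(r-1)} \tag{8}$$

nodes. Then $\mathbb ET=\Theta(D)$, with constants that may also depend on $\chi$.

ii) For every $G$, we have $\mathbb ET=O\big(\min\{D^{1-\kappa}n^\kappa,\ D^2\ln n\}\big)$, where $\kappa<1$ depends only on $d$. In particular, $\mathbb ET=O(n)$.

iii) If $r=1$, then $\mathbb ET=O(D)$ for every $G$, and $\mathbb ET=\Theta(D)$ for undirected $G$.

*Proof.* By Proposition 1, $\mathtt{ac}(C)$ is nonempty with probability at least $c$. In an undirected graph, an active constraint must then travel a distance of at least $D/2$. This proves the lower bounds.

*A crude upper bound.* While the largest local value is below $J^*(C)$, the corresponding solution violates a constraint of some node. By (F2), applied along a shortest path to that node, the largest value increases strictly within $D$ rounds. Once it equals $J^*(C)$, it takes $D$ rounds to spread the solution and $D$ more to spread $\mathtt{ac}(C)$.

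Let $Q_s$ be the number of sample constraints relevant at level $s$. If some node has gap at most $s$ at time $t$, then (F1) and Proposition 1 give

$$T\le t+D\big((1+Q_s)^d+2\big). \tag{9}$$

The same bound holds unconditionally with $t=0$ and $N$ in place of $Q_s$.

*Reduction to levels.* Consider the levels $s=s_02^{-j}$ with $K=Ns^\alpha\ge K_0$. For each we give an event $E_s$, failing with probability $O(K^{-2d-2})$, on which the gap is brought to $s/2$ within a deterministic time budget.

Apply (9) at the first level where $E_s$ fails or $K<K_0$. If this level is $s_0$, use the unconditional form, noting that $N=O(K)$ there. We have $\mathbb E(1+Q_s)^{2d}=O((1+K)^{2d})$. By Cauchy–Schwarz, the last term of (9) contributes

$$O\Big(D+D\sum_sK^dK^{-d-1}\Big)=O(D)$$

in expectation, since the values of $K$ form a geometric sequence. It remains to define the events and add up the budgets.

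By (2), any $k\ge r$ draws contain all $r$ types at depth at most $cs$ with probability at least $c'\min\{1,ks^\alpha\}^r$. They fail to do so with probability at most $r\exp(-c'ks^\alpha)$.

*Early levels.* If $s=s_0$ or $K\ge n$, let $E_s$ be the event that one node holds all $r$ types at depth at most $s/(2\Lambda)$. It fails with probability at most $\exp(-cK)$, and it gives gap at most $s/2$ at time zero. For $r=1$, this argument works at every level and proves iii).

At the remaining levels $K<n$, and we include in $E_s$ the event of Proposition 3. If passes have $O(\rho)$ steps, Propositions 2 and 3 show that

$$O(\min\{K^\beta,\rho\})\ \text{ passes bring the gap from } s \text{ to } s/2. \tag{10}$$

*Proof of ii).* Put $\beta'=(1+\beta)/2$ and $\rho=\lceil nK^{-\beta'}\rceil$. Take a spanning tree directed toward a root. Choose as *centers* the root and the smallest class of nodes with equal tree depth modulo $\rho$. There are at most $K+1$ centers, and every node reaches one within $\rho$ steps.

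Each center reaches at least $\rho$ nodes within $\rho$ steps. Require these nodes to hold a good constraint of every type. This fails for some center with probability $O(K\exp(-cK^{1-\beta'}))$. Otherwise a pass of $O(\min\{D,\rho\})$ steps starts from every node. By (10), the total budget is

$$O\Big(\sum_sK^\beta\min\{D,nK^{-\beta'}\}\Big)=O\big(D(n/D)^{\kappa}\big),\qquad\kappa=\beta/\beta'.$$

Also by (10), each of the $O(\ln n)$ levels costs $O(D^2)$. This proves ii).

*Proof of i), levels with $K\ge D^4$.* Fix a node $o$, and let $\sigma=\min\{s_0/\Lambda^2,m^{-1/\alpha}\}$. Then $m\sigma^\alpha=\Theta(1)$ and $s/\Lambda^2\le\sigma$. For a given type $i$, with probability at least $cms^\alpha=cK/n$, a node holds:

- one constraint of type $i$ and depth at most $s/\Lambda^2$;
- one constraint of each other type with depth at most $\sigma$;
- no further constraint of depth at most $\Lambda^2\sigma$.

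By Proposition 1, the first of these is then active at time zero. By (8), at least $\chi n/D^2$ nodes lie within distance one of $o$. Except with probability $r\exp(-c\sqrt K)$, the problem of $o$ at time one therefore contains every type at depth at most $s/\Lambda^2$, and has gap at most $s/2$. These levels cost one round in total.

*Proof of i), levels with $K<D^4$.* After spending $D$ rounds once, we may start the walk at $o$. Put $g=r/(r-1)$ and, for a small fixed $\epsilon>0$, set

$$R=\lceil DK^{-\epsilon}\rceil,\qquad\rho=\lceil DK^{-\beta-\epsilon}\rceil,\qquad \phi=\max\{1,g(\beta+\epsilon)\},\qquad v=\lceil\chi nK^{-\phi}\rceil.$$

Choose a maximal set of nodes at mutual distances greater than $2\rho$, and assign every node to a nearest member. Each resulting cell has diameter at most $4\rho$ and, by (8), at least $v$ nodes. Split the cells that meet the ball of radius $R$ about $o$ into disjoint groups of $v$ nodes. This yields at least $\chi nK^{-g\epsilon}/(2v)$ groups.

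Since $vK/n\le2$, the groups independently contain good constraints of all types with probability at least $c(vK/n)^r$. The expected number of such groups is at least

$$cK^{1-g\epsilon-(r-1)(\phi-1)}=cK^{\min\{1,\,r(1-\beta-\epsilon)\}-g\epsilon}.$$

The exponent is positive for small $\epsilon$, because $\beta<1$. So such a group exists with the required probability.

Walk from $o$ to this group, circulate among the owners of its good constraints, and return. By (10), the budget is

$$O\big(R+\rho\min\{K^\beta,\rho\}\big)=O(1+DK^{-\epsilon}).$$

There are $O(1+\ln D)$ such levels, so the total is $O(D)$. □

*Remark 1:* Chains, rings and complete graphs satisfy (8) for every $r\ge2$, with an absolute constant $\chi$. For $r=2$, so do square grids. So do, with probability tending to one, random geometric graphs in the unit square whose connection radius exceeds a large multiple of $\sqrt{\ln n/n}$. To see this, tile the square by cells of side comparable to the radius; each cell holds at least half its expected number of nodes. □

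### C. A Lower Bound

*Theorem 5:* There is a regular program with $d=3$ and $r=2$, and a constant $c>0$, with the following property. For $m=2$, all $D\ge4$ and all $n\ge D/c$, some strongly connected digraph with $n$ nodes and diameter $D$ satisfies

$$\mathbb P\{T\ge cD\ln(n/D)\}\ge c.$$

The proof is in the Appendix. Together with Theorem 4 ii), it shows that the worst expected completion time of this program over digraphs of any fixed diameter $D\ge4$ is $\Theta(\ln n)$.

## V. Examples

*Example 1 (Classification):* Let two classes occupy disjoint convex bodies $\Delta_+,\Delta_-\subset\mathbb R^p$, $p\ge2$, with smooth boundaries of positive curvature. Let the density on their union satisfy (R1), as a Gaussian mixture truncated to two disjoint balls does. The problem of [1, Example 1], with $\lambda$ free in sign, is

$$\min\ \lambda\qquad\text{subject to:}\quad\pm(\delta^\top\theta+\rho)\le\lambda\ \text{ for sampled }\delta\in\Delta_\pm,\qquad\tfrac12(\|\theta\|^2-1)\le0,$$

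where $(\rho,\lambda)$ lies in a large box.

The worst cases are the two closest points of the bodies, so $r=2$. The multipliers are $1/2$, $1/2$ and half the distance between the bodies. A nonzero $\nu\in\mathcal L$ has a nonzero component $\nu_\theta\perp\bar\theta$, so the norm constraint gives (R4). The two gradients in (R5) are $\pm\bar\theta$ and $\pm\nu_\theta$, which are independent. Hence $\mathbb ET=\Theta(D)$ on all the graphs of Remark 1, for every $m\ge2$. □

*Example 2 (Smallest enclosing ball):* Minimize $t$ subject to $\|\delta-y\|^2\le t$, with $\delta$ uniform in an ellipsoid that has a unique longest axis. The worst cases are the ends of that axis. The space $\mathcal L$ consists of the displacements of $y$ orthogonal to it, and (R4) and (R5) follow by differentiation. The conclusion of Example 1 holds again. □

## VI. Conclusion

For regular programs with at least $r$ constraints per node, ACC finishes in expected time linear in the number of nodes. Under the growth condition (8), the time is linear in the diameter. The constants may be large, and we have not optimized their dependence on the dimension. Our arguments do not decide whether the same bounds hold without curvature or for unbounded uncertainty, nor whether the exponent in (8) can be replaced by an arbitrary one.

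## VII. Appendix

### Proof of Theorem 5

*The program.* Minimize $z_1+z_2$ over $(u,z_1,z_2)$ in a large box, subject to

$$z_i\ge u^2/4+vu-v^2/2-\xi.$$

Here $i$ is uniform in $\{1,2\}$, and $(v,\xi)$ is uniform in a smooth compact domain in $\{\xi\ge0\}$ containing $[-1,1]\times[0,1]$. Taking $\Delta$ to be two disjoint copies of this domain gives a regular program with $\bar x=0$ and $\alpha=3/2$.

Represent a constraint by the planar point $p=(v,\sqrt{2\xi})$, and identify $u$ with $(u,0)$. The constraint then reads $z_i\ge3u^2/4-\|p-u\|^2/2$. So the active points of each type are those nearest to $u$, and closer points are violated. When both types are present, optimality means

$$u+\bar v_1+\bar v_2=0, \tag{11}$$

where $\bar v_i$ is a convex combination of the abscissas of the active points of type $i$.

*The graph.* Let $K=\lfloor(n/D)^{1/5}\rfloor$ be large and let $L=D-3$. The graph consists of:

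- a directed path $o_1\to\dots\to o_L$, whose last node, the *hub*, sends to every node;
- $\lfloor n/K\rfloor$ *seeds*, which send to the hub;
- $K^3$ groups of nearly equal size, formed by the remaining nodes. In each group, the *leaves* send to a *collector*, the collector sends to a *relay*, and the relay sends to $o_1$.

Its diameter is $L+3=D$.

*A favorable event.* Put $\sigma=(K/n)^{1/3}$ and $\epsilon=\sigma K^{-1/4}$, and define relevance at level $4\sigma^2$. A constraint is relevant with probability $\Theta(K/n)$. By union bounds, the following hold with probability $1-o(1)$ as $K\to\infty$:

- no collector, relay or path node owns a relevant constraint;
- no group owns two;
- every $u\in[-\sigma,\sigma]$ is within $\epsilon$ of a leaf constraint of each type.

Independently, with probability at least $c$, the seeds own exactly two relevant constraints, as follows. One has type 1 and lies within $\sigma/1000$ of $\sigma$. The other has type 2 and lies within $\sigma/1000$ of $-2\sigma$. Each shares its node with a constraint of the opposite type, and so is active at time zero.

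These two constraints form a set $B_0$ of gap less than $4\sigma^2$, which the hub holds at time one. From time two on, Proposition 1 allows us to ignore all irrelevant constraints.

*A slowly converging sequence.* Let $V_k$ be the set of sample constraints outside $B_k$ that $x^*(B_k)$ does not satisfy strictly. Put $B_{k+1}=\mathtt{ac}(B_k\cup V_k)$, and let $u_k$ be the first coordinate of $x^*(B_k)$.

We claim the following invariant. The points of $B_k$ of one type, called *fine*, lie within $|u_k|/100$ of $u_k$. Those of the other type, called *coarse*, lie within $|u_k|/10$ of $-2u_k$. By (11), this holds for $k=0$.

Suppose it holds for $k$, with $|u_k|\ge300\epsilon$ and, by symmetry, $u_k>0$. The fine points of $B_k\cup V_k$ lie within $u_k/100$ of $u_k$. This set also contains all sample points of the coarse type at distance less than $2.9u_k$ from $u_k$. The left side of (11) is thus positive at $-0.49u_k$ and negative at $-0.51u_k$. Hence

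$$-0.51<u_{k+1}/u_k<-0.49,$$

and the invariant holds for $k+1$ with the types exchanged. It therefore lasts for $k_*\ge c\ln K$ steps.

The new fine points are nearest to $u_{k+1}$ among all sample points of their type. The points of the new coarse type in $B_0,\dots,B_{k-1}$ have abscissas above $3u_k$, so they are strictly satisfied. Consequently

$$V_{k+1}\cap(V_k\cup B_0\cup\dots\cup B_{k+1})=\emptyset. \tag{12}$$

*Synchronizing the first phase.* Condition on the relevant constraints and their owners. This determines all the $B_k$. Almost surely $|B_1|\le4$, since no three sample points are equidistant from a point of the axis.

Let $j\in B_1$ be owned by a leaf in a group with $g$ leaves, and put $s=g^{-2/3}$. Then $s\to0$ and $s/\sigma^2\to\infty$ as $K\to\infty$. With probability at least $c$:

- the group and the hub own exactly one other constraint $j'$ of depth at most $\Lambda^2s$;
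- $j'$ is at another leaf, has the opposite type and has depth at most $s$;
- each of $j,j'$ shares its leaf with a constraint of the type opposite to its own.

Both are then sent at time zero, and Proposition 1 makes $j$ active at the collector at time one. We require this for the at most four groups concerned, which costs a constant factor in probability. Node $o_1$ then holds $B_0$ at time two and $B_1$ from time three. The hub switches from $B_0$ to $B_1$ at time $t_1=L+2$.

*The later phases.* Suppose the hub switches to $B_k$ at time $t_k$, where $1\le k<k_*$. A group can hold only its own relevant constraint $j$, if it has one, and members of $B_0,\dots,B_k$. If $j\notin V_k$, then by (12) its nodes hold exactly $B_k$ from time $t_k+1$ until the next set is broadcast.

If $j\in V_k$, then $j\notin V_{k-1}$, so the group held exactly $B_{k-1}$ at time $t_k$. Now $j$ is the only member of $V_k$ available to the group, so it is active in every local problem of the group that contains it. It appears at its leaf, the collector and the relay at times $t_k+1$, $t_k+2$ and $t_k+3$.

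By (12), node $o_1$ keeps $B_k$ through time $t_k+3$. At time $t_k+4$ it receives all of $V_k$ and computes $B_{k+1}$. This set reaches the hub at time $t_{k+1}=t_k+D$.

Therefore $T\ge(k_*-1)D\ge cD\ln(n/D)$ with probability at least $c$. □
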